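# Minimax Bounds for Few-Shot Transfer Learning with Frozen Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a frozen feature map, pretrained on $l$ random classes, can classify $k$ new classes from a few samples each. Galanti, György and Hutter bound the error by roughly $k(V+R/\sqrt l)$, where $V$ measures class-feature variability and $R$ is a normalized norm of the network. We determine how far any pretraining algorithm can improve on this when the target task has many classes. Suppose that some ReLU network of fixed depth and norm $R$ has variability $V$ and almost never merges two classes. For $k>6l^2$, we show that the minimax error of frozen features is
$$\min\{1,\ R^2(V+R^2/l)\}$$
up to logarithmic factors. Thus the factor $k$ can be replaced by $R^2$, and by nothing smaller. In contrast, fine-tuning on one sample per target class achieves error $\tilde O(V+R^2/l)$. Even under exact neural collapse, a frozen model needs about $R^4$ source classes where a fine-tuned model needs about $R^2$.

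## 1 Introduction

A pretrained network is often used without further training. Each new class is represented by the mean feature vector of a few examples, and a test point is assigned to the nearest mean. In applications such as identification and retrieval, the number of new classes can far exceed the number seen in pretraining.

Galanti, György and Hutter (2022b) explain the success of this method through neural collapse (Papyan et al., 2020). They draw the $l$ source classes and the $k$ target classes independently from one distribution. Up to logarithmic factors, they bound the target error of a network of fixed depth by
$$k\left(V+\frac{R}{\sqrt l}+\frac{Rn^2}{\sqrt m}\right). \tag{1}$$
Here $m$ and $n$ are the numbers of samples per source and target class. The within-class variance $V$ and the norm $R$ are measured relative to the distances between the class means.

The bound (1) is informative only when $l\gg k^2R^2$. It therefore leaves open whether a moderate number of source classes can prepare a model for a very large target task. It also leaves open whether anything is lost by freezing the features.

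**Contributions.** We answer both questions under the assumption that some network of norm $R$ has variability $V$ and separates almost all pairs of classes.

- Every learner that freezes its features has worst-case error $\tilde\Omega(\min\{1,R^2V+R^4/l\})$ when $k$ is large (Theorem 2). The learner may know the source classes exactly and output any feature map.
- One pretraining algorithm attains this rate without knowing $k$, using only $n+1$ samples per source class (Theorem 3).
- Fine-tuning attains the rate $\tilde O(V+R^2/l)$ (Theorem 5).

A good frozen feature map exists in all of our instances. The cost of freezing arises because the source data do not identify it.

### 1.1 Related Work

**Neural collapse and transfer.** The closest results are those of Galanti et al. (2022a,b), which are upper bounds linear in $k$. Luthra et al. (2026) replace the total variance by the variance along the decision axis and obtain the optimal leading constant for a pair of classes. They treat a given feature map and also sum over competing classes. We ask which feature maps can be learned from $l$ classes.

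**Meta-learning and contrastive learning.** Baxter (2000) and Maurer et al. (2016) bound the number of training tasks needed to learn a representation. Aliakbarpour et al. (2024) show that very few samples per task can suffice. In these works, the training tasks are distributed like the target task. Lei et al. (2023) obtain a logarithmic dependence on the number of negative examples in contrastive learning, and Hieu and Ledent (2026) study tuples drawn from a fixed labeled pool. There, a training tuple has as many negatives as a test tuple. In our setting, the entire source dataset can be much smaller than one target task.

**Freezing and fine-tuning.** Chua et al. (2021) separate these two methods for tasks that share a representation only approximately. Our separation holds even when one representation collapses every class exactly.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $[t]=\{1,\dots,t\}$. For a distribution or sample $Q$, the mean of $f(x)$ under $x\sim Q$ is $\mu_f(Q)$, and $\mathrm{Var}_f(Q)=\mathbb E\|f(x)-\mu_f(Q)\|^2$. For a signed measure $v$ we put $f(v)=\int f\,dv$. The point mass at $x$ is $\mathbf 1_x$.

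The letters $c,C$ denote positive absolute constants. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors that depend on the depth. All minimizers are chosen by a fixed measurable rule.

## 2 Problem Setup

We use the model of Galanti et al. (2022b). The instance space $\mathcal X$ is the unit ball of $\mathbb R^d$, and $\mathcal D$ is a distribution over class-conditional distributions on $\mathcal X$. The source data consist of $m$ samples from each of $l$ independent draws from $\mathcal D$.

A target task consists of $k$ further independent classes $P_1,\dots,P_k$ and support sets $S_j\sim P_j^n$. A query $x$ is drawn from a uniformly chosen target class. By symmetry, we take this class to be $P_1$ in the proofs.

A *frozen learner* sees the source data and outputs, possibly at random, a score function $\psi:\mathcal X\times\mathcal X^n\to\mathbb R$. The query is assigned to the class maximizing $\psi(x,S_j)$, with ties broken by a random ordering of the classes. The *transfer error* $\mathcal L_{\mathcal D}(\psi)$ is the probability of a wrong assignment.

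The main example is the nearest class-center (NCC) rule $\psi(x,S)=-\|f(x)-\mu_f(S)\|$, whose error we denote by $\mathcal L_{\mathcal D}(f)$. Cosine and nearest-neighbor classifiers on arbitrary features are also covered. Heads that are trained jointly on all target classes are not.

A *fine-tuning learner* may choose its feature map after seeing the support sets, but before seeing the query.

**Network architectures.** Fix a depth $q\ge1$. The class $\mathcal F$ consists of the networks
$$f(x)=W^q\sigma(W^{q-1}\cdots\sigma(W^1x))$$
of any width and output dimension, where $\sigma$ is the ReLU. Their norm is $\mathcal C(f)=\prod_{i=1}^q\|W^i\|_F$.

## 3 Neural Collapse

The bound (1) certifies a network after training. To compare learning algorithms, we assume instead that a collapsed network exists and ask the learner to compete with it.

**Definition 1.** Let $R\ge1$, $V\ge0$ and $\delta\in(0,1)$. The distribution $\mathcal D$ is *$(R,V,\delta)$-collapsible* if some $f^*\in\mathcal F$ satisfies
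$$\mathcal C(f^*)\le R,\qquad \mathbb E_{P\sim\mathcal D}\mathrm{Var}_{f^*}(P)\le V,\qquad \Pr_{P,P'\sim\mathcal D}\big[\|\mu_{f^*}(P)-\mu_{f^*}(P')\|<1\big]\le\delta .$$

We have normalized both the input radius $B$ and the class distance $\Lambda$ to one. Thus $R$ corresponds to $\mathcal C(f)B/\Lambda$ in Galanti et al. (2022b), and $V$ to the within-class variance divided by $\Lambda^2$. The case $V=0$ is exact collapse. The parameter $\delta$ should be thought of as negligible, for example $\delta=k^{-3}$.

## 4 Minimax Bounds for Transfer Learning

We begin with the lower bound.

**Theorem 2.** *Let $b=\lceil8\log(32/\delta)\rceil$ and $\rho=R^2/(800(4b)^q)$. Suppose that $k>6l$ and $d\ge b(1+\rho+24l)$. For every integer $t\in[2,\rho]$ and every frozen learner, there is an $(R,V,\delta)$-collapsible $\mathcal D$ with*
$$\mathbb E\,\mathcal L_{\mathcal D}(\psi)\ \ge\ \frac cn\min\left\{1,\ t\Big(V+\frac\rho l\Big),\ \frac{k\rho}{t\,l^2}\right\}.$$
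*This holds even if the learner is given the source class-conditionals exactly.*

The quantity $\rho$ is $R^2$ up to a power of $\log(2/\delta)$. For $V=0$, choosing $t=\lfloor\min\{\sqrt{k/l},\rho\}\rfloor$ gives the lower bound
$$\frac cn\min\left\{1,\ \frac\rho l\min\Big\{\sqrt{k/l},\ \rho\Big\}\right\}. \tag{2}$$
So the error rises above $\rho/l$ once the target task has many more classes than the source task. The growth in (2) stops at $\rho^2/l$. The next theorem shows that the minimax error also stops growing there.

**Theorem 3.** *Let $m\ge n+1$. There is a randomized algorithm that, given the source data and $R,V,n$, outputs $\hat f\in\mathcal F$ with the following property. For every $(R,V,\delta)$-collapsible $\mathcal D$ and every $k$,*
$$\mathbb E\,\mathcal L_{\mathcal D}(\hat f)\ \le\ \tilde O\left(R^2V+\frac{R^4}l+\sqrt{k\delta}\right).$$
*The hidden factor is polylogarithmic in $R$ and $l$, and does not depend on $k,n,m,d$ or $\delta$.*

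No such guarantee can hold for every network that collapses and separates the source classes. A network that hashes the classes into $l^3$ separated values usually does both, yet it fails when $k\gg l^3$. The algorithm must therefore keep features that the source task does not require.

Taking $t=\lfloor\rho\rfloor$ in Theorem 2 determines the minimax rate.

**Corollary 4.** *Fix $q$ and $n$. Let $m>n$, $k>6l^2$ and $\delta=k^{-3}$. Suppose that $\rho\ge2$ and that $d$ is as in Theorem 2. Then, up to polylogarithmic factors in $R$ and $k$,*
$$\inf_{\text{frozen learners}}\ \ \sup_{(R,V,\delta)\text{-collapsible }\mathcal D}\mathbb E\,\mathcal L_{\mathcal D}\ =\ \tilde\Theta\left(\min\left\{1,\ R^2\Big(V+\frac{R^2}l\Big)\right\}\right).$$
*The rate is attained by the NCC rule on a depth-$q$ ReLU network.*

The leading factor $R^2$ disappears if the features may be adapted.

**Theorem 5.** *Let $k\ge l$ and $m\ge2$. There is a fine-tuning learner, using one sample per target class, whose expected error on every $(R,V,\delta)$-collapsible $\mathcal D$ is*
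$$\tilde O\left(V+\frac{R^2}l+k\delta\right).$$
*The hidden factor is polylogarithmic in $R$ and $k$.*

For example, let $V=0$, $l=R^3$, $k=7R^6$ and $\delta=k^{-3}$, with $R$ large. Every frozen learner then has constant worst-case error, while fine-tuning has error $\tilde O(1/R)$.

## 5 Main Components of the Analysis

This section states the lemmas behind the theorems and then combines them. The longer proofs are in the appendices.

### 5.1 Hiding a Necessary Feature

In the lower bound, each input contains a word of $t$ symbols. The two points of a class differ in one random position. Classes come in small groups whose members are told apart by one hidden position. The source task rarely contains two classes of the same group, whereas the target task often does. To a frozen learner, a query's own class and a rival class from its group then look alike.

Reading one of $t$ positions costs squared norm about $t$, so $t$ can be as large as $R^2$. To remain hidden, that position must vary within a $1/t$ fraction of the classes, as every other position does. The network $f^*$ either tolerates these exceptions, which uses variance, or memorizes them, which uses norm.

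**Lemma 6.** *With $b,\rho,d$ as in Theorem 2, let $t\ge2$ and $g,w\ge1$ be integers such that*
$$gt\le\rho,\qquad gw\le l,\qquad 6lw\le k-1,\qquad gw\le t\max\{\rho,Vl/16\}.$$
*Then every frozen learner, even one given the source class-conditionals, has expected error at least $c\,gw/(nl)$ on some $(R,V,\delta)$-collapsible $\mathcal D$.*

### 5.2 Decoding Inputs from Features

For the upper bounds we use a convex class of scalar networks. Let $\mathcal H_1=\{\langle a,\cdot\rangle:\|a\|\le1\}$, and let $\mathcal H_{j+1}$ be the uniformly closed convex hull of $\{\pm\sigma\circ h:h\in\mathcal H_j\}$. Put $\mathcal H=4R\,\mathcal H_q$. This class is symmetric and compact. Its members are $4R$-Lipschitz and vanish at the origin.

As in Neyshabur et al. (2015), for $f\in\mathcal F$ and any vector $\xi$,
$$\|\xi^\top W^q\|\prod_{i<q}\|W^i\|_F\le4R\quad\Longrightarrow\quad\langle\xi,f\rangle\in\mathcal H. \tag{3}$$
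This follows by induction on the depth. If $W$ has rows $W_j$, then
$$\langle a,\sigma(W\phi)\rangle=\sum_{j:W_j\neq0}a_j\|W_j\|\,\sigma\big(\langle W_j/\|W_j\|,\phi\rangle\big),\qquad \sum_j|a_j|\|W_j\|\le\|a\|\|W\|_F .$$

Fix $\gamma=1/128$, and let $\mathcal M$ be the weakly compact set of probability measures on $\mathcal X$. We need one regularizer on networks and another on inputs. When $q=1$, both can be taken to be multiples of a squared Euclidean norm.

**Lemma 7.** *There are an integer $A=\tilde O(R^2)$ and convex lower semicontinuous functions $\Omega:\mathcal H\to[0,A]$ and $\Omega^\dagger:\mathcal M\to[0,A]$ such that*

1. *$\Omega(h)+\Omega(h')\ge2\Omega(\frac{h+h'}2)+2$ whenever $|h(x)-h'(x)|\ge\gamma$ for some $x\in\mathcal X$;*
2. *$\Omega^\dagger(\nu)+\Omega^\dagger(\nu')\ge2\Omega^\dagger(\frac{\nu+\nu'}2)+2$ whenever $|h(\nu)-h(\nu')|\ge\gamma$ for some $h\in\mathcal H$.*

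An *ensemble* is a feature map $\Phi=(\sqrt{\pi_e}\,h_e)_e$, where $\pi$ is a finite probability vector and $h_e\in\mathcal H$. For a scale $s>0$ and a feature vector $y$, define the *decoder*
$$\nu_{\Phi,s}(y)\in\arg\min_{\nu\in\mathcal M}\ \|\Phi(\nu)-y\|^2+s^2\,\Omega^\dagger(\nu).$$
The next lemma is the usual stability argument for regularized least squares (Bousquet and Elisseeff, 2002), with the roles of inputs and hypotheses exchanged.

**Lemma 8.** *For every ensemble $\Phi$ and every $s>0$:*

1. *If $y=\Phi(x)$, then $\|\Phi(\nu_{\Phi,s}(y))-y\|^2\le As^2$.*
2. *If $\|y-y'\|<2s$, then $|h(\nu_{\Phi,s}(y))-h(\nu_{\Phi,s}(y'))|<\gamma$ for every $h\in\mathcal H$.*

*Proof.* For the first part, compare the minimizer with $\mathbf 1_x$.

For the second, call the two minimizers $\nu,\nu'$ and put $D=(\Phi(\nu)-\Phi(\nu'))/2$. Compare each minimizer with $\bar\nu=(\nu+\nu')/2$ and add the two inequalities. This gives
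$$s^2\big(\Omega^\dagger(\nu)+\Omega^\dagger(\nu')-2\Omega^\dagger(\bar\nu)\big)\le2\langle D,y-y'\rangle-2\|D\|^2\le\tfrac12\|y-y'\|^2<2s^2.$$
Now apply Lemma 7(2). ∎

Part 2 applies to every network in $\mathcal H$, whether or not it belongs to the ensemble. This is how we will reason about the unknown $f^*$.

### 5.3 Filtering by Variability

We may assume $l\ge16$, since the upper bounds are otherwise trivial. Let $l_1=\lfloor l/2\rfloor$, and take two samples $x_i,x_i'$ from each of the first $l_1$ source classes. Put
$$\theta=4V+\frac{4R^2\log l}{l_1},\qquad \mathcal H'=\Big\{h\in\mathcal H:\ \frac1{l_1}\sum_{i\le l_1}(h(x_i)-h(x_i'))^2\le16\theta\Big\}.$$
The set $\mathcal H'$ is compact and convex, and it contains zero. Call $f\in\mathcal F$ *admissible* if $\mathcal C(f)\le R$ and $\frac1{l_1}\sum_i\|f(x_i)-f(x_i')\|^2\le\theta$.

**Lemma 9.** *Let $\mathcal D$ be $(R,V,\delta)$-collapsible. There is $\varepsilon_0=\tilde O(V+R^2/l)$ for which the following hold.*

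1. *With probability at least $1-2/l$, the network $f^*$ is admissible and every $h\in\mathcal H'$ satisfies $\mathbb E_{P\sim\mathcal D}\mathbb E_{x,x'\sim P}(h(x)-h(x'))^2\le\varepsilon_0$.*
2. *For every admissible $f$, all finite signed measures $v_1,\dots,v_N$ and every $\alpha>0$,*
$$\#\{j:\|f(v_j)\|>2\alpha\}\le16\max_{h\in\mathcal H'}\#\{j:|h(v_j)|>\alpha\}.$$

### 5.4 Growing the Ensemble

For a nonempty compact convex $K\subseteq\mathcal H$, let $h_K$ minimize $\Omega$ on $K$. Given a difference $v$ of two probability measures, the two *cuts* of $K$ along $v$ are
$$K^\pm=\{h\in K:\ \pm(h(v)-h_K(v))\ge2\gamma\}.$$
Any $h\in K^\pm$ differs from $h_K$ by at least $\gamma$ somewhere, and their midpoint lies in $K$. Lemma 7(1) therefore gives $\Omega(h)\ge\Omega(h_K)+2$. Consequently,
$$\text{a chain of nonempty cuts has length at most }A/2. \tag{4}$$

We maintain a list of weighted sets, starting from $\mathcal H'$ with weight one. In round $i$, let $\Phi_i$ be the ensemble of the functions $h_K$, with $\pi$ proportional to the weights. We then receive a difference $v_i$ of two probability measures, and process each set $K$ currently on the list in two steps.

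1. Add its nonempty cuts along $v_i$ to the list, each with $1/l$ times the weight of $K$.
2. Keep $K$, and double its weight if $|h_K(v_i)|>2\gamma$.

This combines multiplicative weights (Littlestone and Warmuth, 1994) with the idea of guessing the mistakes of an online learner (Ben-David et al., 2009). In our application, $v_i$ is a decoding error, so the update rewards networks that detect something the ensemble misses.

**Lemma 10.** *For any $v_1,\dots,v_T$ with $T\le l$, and every $h\in\mathcal H'$,*
$$\#\{i:|h(v_i)|>4\gamma\}\le A\log(2l)+3+\gamma^{-2}\sum_{i=1}^T\|\Phi_i(v_i)\|^2.$$

*Proof.* By Markov's inequality, round $i$ multiplies the total weight by at most $1+2/l+\|\Phi_i(v_i)\|^2/(4\gamma^2)$.

Follow a set $K$ that contains $h$, starting from $\mathcal H'$. In a round with $|h(v_i)|>4\gamma$, either the weight of $K$ doubles or $h$ lies in a cut of $K$. If the weight does not double, move to that cut. By (4), there are at most $A/2$ moves. Writing $N$ for the number of such rounds, we obtain
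$$2^N(2l)^{-A/2}\le\exp\Big(2+\sum_i\|\Phi_i(v_i)\|^2/(4\gamma^2)\Big).$$
Taking logarithms proves the claim. ∎

### 5.5 Proofs of Theorems 2, 3 and 5

**Proof of Theorem 2.** Put
$$Y=\min\Big\{l,\ t\max\{\rho,Vl/16\},\ \frac{\rho(k-1)}{6lt}\Big\}\ge1.$$
Choose $g=\lfloor\min\{\rho/t,Y\}\rfloor$ and $w=\lfloor\min\{Y/g,(k-1)/(6l)\}\rfloor$. These integers satisfy the conditions of Lemma 6. Since $\lfloor z\rfloor\ge z/2$ for $z\ge1$, they also satisfy $gw\ge Y/4$. The theorem follows. ∎

**Proof of Theorem 3.**

*The algorithm.* Let $\mathcal S=\{2^j/\sqrt l:j=0,1,\dots\}\cap(0,16R]$. For an ensemble $\Phi$, a point $x$ and a support set $S$, put $r=\|\Phi(x)-\mu_\Phi(S)\|\le8R$. Let $s$ be the least element of $\mathcal S$ with $s\ge r$, and define
$$v(\Phi,x,S)=\mathbf 1_x-\nu_{\Phi,s}(\Phi(x)).$$
By Lemma 8(1),
$$\|\Phi(v(\Phi,x,S))\|^2\le A(4r^2+1/l). \tag{5}$$

Run the procedure of Section 5.4 for $T=l-l_1$ rounds. Round $i$ takes a point $x$ and $n$ further samples $S$ from source class $l_1+i$, and uses $v_i=v(\Phi_i,x,S)$. Draw $I$ uniformly from $[T]$ and put $\Phi=\Phi_I$. The coordinates of $\Phi$ are uniform limits of depth-$q$ networks. We can therefore output $\hat f\in\mathcal F$ with $\sup_x\|\hat f(x)-\Phi(x)\|\le1/(5\sqrt l)$.

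*Decoding preserves $f^*$.* Condition on the first $l_1$ classes and their samples, and suppose that the event of Lemma 9(1) holds. The class used in round $i$ is independent of $\Phi_i$. In that round we thus have
$$\mathbb E[r^2\mid\Phi_i]=(1+1/n)\,\mathbb E_P\mathrm{Var}_{\Phi_i}(P)\le\varepsilon_0 .$$
Lemma 9(2), Lemma 10 and (5) now give
$$\mathbb E\,\#\{i:\|f^*(v_i)\|>8\gamma\}\le CA(\log l+T\varepsilon_0).$$
The target pair $(x,S_1)$ has the same law as the pair used in round $i$, and it is also independent of $\Phi_i$. Averaging over $I$ yields
$$\Pr\big[\|f^*(v(\Phi,x,S_1))\|>8\gamma\big]\le CA\Big(\varepsilon_0+\frac{\log l}l\Big). \tag{6}$$

*Bounding the error.* Suppose that the query is misclassified, that the event in (6) does not occur, and that $\|f^*(x)-\mu_{f^*}(P_1)\|\le\gamma$. The last condition fails with probability at most $V/\gamma^2$.

Misclassification implies that some $j\ne1$ satisfies
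$$\|\Phi(x)-\mu_\Phi(S_j)\|\le r+\frac4{5\sqrt l}<2s.$$
By (3), Lemma 8(2) applies to $\langle\xi,f^*\rangle$ for every unit vector $\xi$. Hence $\mu_{f^*}(P_1)$ is within $10\gamma<1/2$ of one of the points
$$f^*\big(\nu_{\Phi,s'}(\mu_\Phi(S_j))\big),\qquad j\ne1,\ s'\in\mathcal S.$$
There are at most $k|\mathcal S|$ such points, and they are independent of $P_1$.

Condition on these points. Partition the union of their $10\gamma$-balls into at most $k|\mathcal S|$ cells of diameter less than one. Let $p_a$ be the probability that $\mu_{f^*}(P_1)$ lies in cell $a$. Definition 1 gives $\sum_ap_a^2\le\delta$, so $\sum_ap_a\le\sqrt{k|\mathcal S|\delta}$. Altogether,
$$\mathbb E\,\mathcal L_{\mathcal D}(\hat f)\le\frac2l+CA\Big(\varepsilon_0+\frac{\log l}l\Big)+\frac V{\gamma^2}+\sqrt{k|\mathcal S|\delta}.$$
Substituting $A=\tilde O(R^2)$, $\varepsilon_0=\tilde O(V+R^2/l)$ and $|\mathcal S|=O(\log(Rl))$ completes the proof. ∎

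One factor $R^2$ in this proof pays for learning networks from inputs, and the other for decoding inputs from networks. A similar product of primal and dual dimensions appears in the compression schemes of Moran and Yehudayoff (2016).

**Proof of Theorem 5.** Let $a_j$ be the first point of $S_j$. Call class $j$ *isolated* under $f$ if $\|f(a_j)-f(a_{j'})\|>1/4$ for all $j'\ne j$. The learner chooses an admissible $f$ with as many isolated classes as possible, and predicts by the nearest $f(a_j)$.

For the analysis, draw a query $z_j$ from every target class. It is classified correctly if $j$ is isolated and $\|f(z_j)-f(a_j)\|\le1/8$. We bound the frequency with which each condition fails.

*Classes that are not isolated.* Call class $j$ *regular* if $\|f^*(a_j)-\mu_{f^*}(P_j)\|\le1/8$ and $\mu_{f^*}(P_j)$ is at distance at least one from all other target means. The expected fraction of irregular classes is at most $64V+k\delta$.

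Under $f^*$, the support points of regular classes are at least $3/4$ apart. Each irregular class can therefore prevent at most one regular class from being isolated. By Lemma 9(1), the expected fraction of classes not isolated under $f$ is at most $2(64V+k\delta)+2/l$.

*Queries far from their support.* The $l_1$ source pairs and the $k$ pairs $(z_j,a_j)$ form $N\le2k$ i.i.d. pairs. Let $v_1,\dots,v_N$ be the corresponding differences of point masses.

Let $\mathcal G$ consist of the functions $h_K$, where $K$ ranges over the nonempty sets obtained from $\mathcal H$ by successive cuts along the $v_j$. By (4), $|\mathcal G|\le(2N+1)^{A/2}$. For every $h\in\mathcal H$, some $\hat h\in\mathcal G$ satisfies $|h(v_j)-\hat h(v_j)|<2\gamma$ for all $j$. To find it, keep passing to a cut containing $h$ until none exists.

The family $\mathcal G$ does not depend on which pairs are the source pairs. For $\hat h\in\mathcal G$, put $B_{\hat h}=\{j:|\hat h(v_j)|>4\gamma\}$. Apply the Chernoff bound for sampling without replacement (Hoeffding, 1963) and a union bound. With probability at least $1-1/l$, all $\hat h\in\mathcal G$ satisfy
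$$\frac{l_1}N|B_{\hat h}|\le2\,\#\{\text{source pairs in }B_{\hat h}\}+8\log(l|\mathcal G|).$$

Now let $h\in\mathcal H'$, with approximation $\hat h$. Every pair in $B_{\hat h}$ has $|h(v_j)|>2\gamma$, so at most $4\theta l_1/\gamma^2$ of them are source pairs. Conversely, every pair with $|h(v_j)|>8\gamma$ lies in $B_{\hat h}$. By Lemma 9(2), the fraction of target pairs with $\|f(v_j)\|>16\gamma=1/8$ is therefore at most $C(\theta+A\log(k)/l)$. This holds for all admissible $f$ at once, which proves the theorem. ∎

## 6 Conclusions

For large target tasks, the best possible error of a frozen feature map is about $R^2(V+R^2/l)$. The linear dependence on $k$ in (1) can thus be removed, but only by paying a factor $R^2$ that fine-tuning avoids.

Several questions remain. We have not matched the lower bound for intermediate $k$, and in particular we do not know whether the factor $\sqrt{k/l}$ in (2) is optimal. Our logarithmic factors grow with the depth, and our algorithms are not computationally efficient. It is also open whether a jointly trained linear head on frozen features can attain the fine-tuning rate.

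## Appendix A. Proof of Lemma 6

**A random instance.** Let $\Sigma=\{\pm b^{-1/2}\}^b$ and $\varepsilon=gw/l\le1$. A *fresh* object is uniform and independent of everything drawn before it. For each of $g$ *regions*, draw the following fresh objects:

- a hidden position $J\in[t]$;
- $6w^2$ *buckets*, each with a tag $\beta\in\Sigma$ and a word $y\in\Sigma^t$;
- $12w$ *types* $u$, each with a position $i_u\in[t]$ and two masks $\eta_{u0},\eta_{u1}\in\{\pm1\}^b$;
- a bijection $\lambda$ from $[12w]\times\{0,1\}$ to a set of $24w$ *slots*.

A type is a *decoy* if $i_u=J$.

The input space has one block $\mathbb R^b$ for the tag. Each region has its own block $\mathbb R^{tb}$ for the word, and its own block $\mathbb R^b$ for every slot. The total dimension is $b(1+gt+24gw)\le d$. In a given region, $[\beta,y,a,z]$ denotes the unit vector with $\beta/\sqrt3$ in the tag block, $y/\sqrt{3t}$ in the word block, $z/\sqrt3$ in slot $a$, and zero elsewhere.

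The instance defines $\mathcal D$ as follows. With probability $1-\varepsilon$, a class is a point mass with $\beta/\sqrt3$ in the tag block and zero elsewhere, for a fresh $\beta$. Otherwise the class is *hard*, and it is drawn in four steps.

1. Choose a region uniformly. In it, choose a bucket and a type $u$ uniformly.
2. If $u$ is a decoy, let $(\beta,y)$ be fresh. Otherwise take the bucket's tag and word, and replace $y_J$ by a fresh symbol.
3. Obtain $y'$ from $y$ by replacing $y_{i_u}$ by a fresh symbol. With $\odot$ denoting the entrywise product, put
$$p_0=[\beta,y,\lambda(u,0),\eta_{u0}\odot y_{i_u}],\qquad p_1=[\beta,y',\lambda(u,1),\eta_{u1}\odot y'_{i_u}].$$
4. Choose one of $p_0,p_1$ uniformly and give it mass $1/(n+1)$. Give the other mass $n/(n+1)$.

**The instance is usually collapsible.** Consider the linear map that sends $[\beta,y,a,z]$ to $(\beta,y_J)\in\mathbb R^{2b}$, using the hidden position of the point's region. It is constant on every class except possibly those of decoy type. Let $N$ be the total number of decoys. Since $\mathbb EN=12gw/t$, we have $N\le192gw/t$ with probability at least $15/16$. On this event there are two cases.

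*Case $gw\le t\rho$.* For every decoy $u$ and $o\in\{0,1\}$, modify the map by subtracting $\eta_{uo}\odot z$ from its second component when $z$ is in slot $\lambda(u,o)$. The map remains linear. It sends both points of a decoy class to $(\beta,0)$, so all variances vanish.

*Case $gw>t\rho$.* Then $gw\le tVl/16$, and we leave the map unchanged. A decoy class has variance at most one. These classes have total probability $\varepsilon N/(12gw)\le16\varepsilon/t\le V$.

Let $W$ be the matrix of the resulting map. Its squared Frobenius norm is $3b(1+gt+2N)$ in the first case and $3b(1+gt)$ in the second. Both are at most $1200b\rho$.

For $q=1$, take $f^*=W$. For $q\ge2$, implement $W$ by a first layer that stacks $W$ and $-W$, followed by $q-2$ identity layers and the last layer $(I,-I)$. Then $\mathcal C(f^*)^2\le2(4b)^{q-1}\|W\|_F^2\le R^2$.

Next consider two independent classes, averaging also over the instance. If both are non-decoy classes of the same bucket, the second components of their means are independent and uniform on $\Sigma$. In all other cases, the first components are. By Hoeffding's inequality, two such vectors are at distance less than one with probability at most $e^{-b/8}\le\delta/32$. By Markov's inequality, the last condition of Definition 1 holds with probability at least $31/32$ over the instance.

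The instance is therefore collapsible with probability at least $29/32$.

**A confusing task.** The *indices* of an experiment record, for each source and target class, whether it is hard, the numbers of its region, bucket and type, and the choice made in step 4. They also record whether each sample is $p_0$ or $p_1$. The indices are independent of the instance. Let $G$ be the event, determined by the indices, that the following four conditions hold.

1. Target class 1 is hard, the query is its point $p_0$, and all its support points are $p_1$.
2. Another target class is hard, has the same region and bucket, and has all support points equal to its own $p_0$. Call the first such class the *rival*.
3. The types of class 1 and the rival differ from each other and from the types of all source classes in their region.
4. Class 1 and the source classes in its region lie in pairwise distinct buckets.

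Since $(n/(n+1))^n\ge1/e$, condition 1 has probability at least $\varepsilon/(2e(n+1))$. Given it, each other target class independently satisfies condition 2 with probability at least $1/(12elw)$. As $k-1\ge6lw$, a rival exists with probability at least $1-e^{-1/(2e)}>1/6$.

A source class lies in a given region with probability $w/l$. Given conditions 1 and 2, condition 3 thus fails with probability at most $(1+2w)/(12w)\le1/4$. Condition 4 fails with probability at most $(w+w^2/2)/(6w^2)\le1/4$. Hence
$$\Pr[G]\ge\frac{\varepsilon}{24e(n+1)}.$$

**The learner cannot recognize the rival.** Condition on indices in $G$, and let $u,u'$ be the types of class 1 and the rival. By condition 4, the pairs $(\beta,y)$ of the source classes in their region are independent and uniform, whatever the value of $J$ and whichever types are decoys. Using also condition 3, the source classes are independent of $J$, of the query's bucket, and of the positions and masks of $u$ and $u'$.

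Condition further on the source classes and on the learner's output $\psi$. With probability $(1-1/t)^2\ge1/4$, neither $u$ nor $u'$ is a decoy. On that event, the query and the two support points have the following law.

- The pair $(i_u,J)$ is uniform among ordered pairs of distinct positions.
- The query's tag and word are uniform and independent of this pair.
- The support point of class 1 has the query's tag and word, with position $i_u$ redrawn.
- The support point of the rival has the query's tag and word, with position $J$ redrawn.
- Independently of the above, the three slots are uniformly random distinct slots unused by the source classes. Their contents are independent and uniform, because they use three different unseen masks.

This law is unchanged when the two support points are exchanged. The rival is therefore ranked above class 1 with probability $1/2$, and so $\Pr[\text{error}\mid G]\ge1/8$.

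Finally, $G$ is independent of the instance. It follows that
$$\Pr[\text{error, and the instance is collapsible}]\ge\Big(\frac18-\frac3{32}\Big)\Pr[G]\ge\frac{\varepsilon}{768e(n+1)}.$$
Some collapsible instance has at least this expected error. ∎

## Appendix B. Proof of Lemma 7

For a class $\mathcal K$ of functions on a set $\mathcal Z$, the sequential Rademacher complexity is
$$\mathfrak R_T(\mathcal K)=\sup\ \mathbb E\sup_{a\in\mathcal K}\sum_{i=1}^T\epsilon_i\,a(z_i).$$
The $\epsilon_i$ are independent uniform signs. The outer supremum is over all choices of $z_i\in\mathcal Z$ as a function of $\epsilon_1,\dots,\epsilon_{i-1}$. This quantity is unchanged by taking closed convex hulls.

We use the contraction inequality of Rakhlin et al. (2015): if $\mathcal K\subseteq[-1,1]^{\mathcal Z}$, $\mathfrak R_T(\mathcal K)\ge1$, and $\phi$ is 1-Lipschitz, then
$$\mathfrak R_T(\phi\circ\mathcal K)\le C\log^{3/2}(eT)\,\mathfrak R_T(\mathcal K). \tag{7}$$

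**Primal and dual complexities.** Let $\mathcal E_j=\{h\mapsto h(x):x\in\mathcal X\}$, a class of functions on $\mathcal H_j$. For $T\ge8$, both $\mathcal H_j$ and $\mathcal E_j$ have complexity at least one. To see this, repeat a single unit input or a single unit neuron, respectively. By orthogonality of martingale increments, both complexities are at most $\sqrt T$ when $j=1$.

Since $0\in\sigma\circ\mathcal H_j$, we have $\mathfrak R_T(\mathcal H_{j+1})\le2\mathfrak R_T(\sigma\circ\mathcal H_j)$.

For the dual class, each $z_i\in\mathcal H_{j+1}$ may be taken, by approximation, to be a finite mixture of functions $\pm\sigma\circ h$. Replace each mixture by an independent draw from it. By Jensen's inequality, this does not decrease the expected supremum. Multiplying $\epsilon_i$ by the drawn sign gives a new sequence of independent uniform signs with the same filtration. Hence $\mathfrak R_T(\mathcal E_{j+1})\le\mathfrak R_T(\sigma\circ\mathcal E_j)$.

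Now let $\mathcal K$ be either $\mathcal H$, viewed on $\mathcal X$, or $\{h\mapsto h(\nu):\nu\in\mathcal M\}$, viewed on $\mathcal H$. Induction with (7) gives
$$\mathfrak R_T(\mathcal K)\le4R\,\big(C\log^{3/2}(eT)\big)^{q-1}\sqrt T\qquad(T\ge8). \tag{8}$$
We can therefore choose an integer $A=\tilde O(R^2)$ such that $\mathfrak R_A(\mathcal K)\le\gamma A/4$ in both cases.

**From complexity to convexity.** The construction is a single-scale form of Pisier's (1975) renorming argument; see also Srebro et al. (2011). For a finitely supported signed measure $\omega$ on $\mathcal Z$, define
$$\Psi(\omega)=\sup\ \mathbb E\left[\sup_{a\in\mathcal K}\Big(a(\omega)+\frac4\gamma\sum_{i=1}^\tau\epsilon_i\,a(z_i)\Big)-\tau\right].$$
The outer supremum is over predictable $z_i$ and bounded stopping times $\tau\ge0$.

To bound $\Psi(0)$, split the sum into blocks of length $A$. Given that a block is entered, its expected supremum is at most $(4/\gamma)\mathfrak R_A(\mathcal K)\le A$. Stopping inside a block cannot increase this expectation, by Jensen's inequality. At most $1+\tau/A$ blocks are entered, so $\Psi(0)\le A$. Consequently,
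$$\sup_aa(\omega)\le\Psi(\omega)\le\sup_aa(\omega)+A.$$
Taking a first step at $z$ and then continuing optimally shows that
$$\Psi\big(\omega+\tfrac4\gamma\mathbf 1_z\big)+\Psi\big(\omega-\tfrac4\gamma\mathbf 1_z\big)\le2\Psi(\omega)+2. \tag{9}$$

Put $\Omega(a)=A+\sup_\omega\{a(\omega)-\Psi(\omega)\}$. On $\mathcal K$, this function takes values in $[0,A]$. It is convex and lower semicontinuous, being a supremum of continuous affine functions.

Suppose that $a(z)-a'(z)\ge\gamma$. Test $\Omega(a)$ with $\omega+\frac4\gamma\mathbf 1_z$ and $\Omega(a')$ with $\omega-\frac4\gamma\mathbf 1_z$. By (9),
$$\Omega(a)+\Omega(a')\ge2\Big(A+\tfrac{a+a'}2(\omega)-\Psi(\omega)\Big)+4-2.$$
Taking the supremum over $\omega$ gives the required inequality. The two choices of $\mathcal K$ give $\Omega$ and $\Omega^\dagger$. ∎

## Appendix C. Proof of Lemma 9

**Part 1.** The variables $\|f^*(x_i)-f^*(x_i')\|^2$ are i.i.d., lie in $[0,4R^2]$, and have mean at most $2V$. By the Chernoff bound, their average exceeds $\theta$ with probability at most $1/l$.

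For the uniform statement we use Theorem 1 of Srebro et al. (2010), applied to the squared loss. Let a class of functions $a$ be bounded by $M$, and let $\mathfrak r_N$ be its worst-case normalized Rademacher complexity on $N$ points. The theorem implies that, with probability at least $1-\eta$ over an i.i.d. sample $z_1,\dots,z_N$, every $a$ in the class satisfies
$$\mathbb Ea^2\le\frac2N\sum_{i=1}^Na(z_i)^2+C\Big(\mathfrak r_N^2\log^3N+\frac{M^2\log(1/\eta)}N\Big).$$
Apply this to $a(x,x')=h(x)-h(x')$ for $h\in\mathcal H$, with $N=l_1$, $M=8R$ and $\eta=1/l$. By (8), $\mathfrak r_N\le2\mathfrak R_N(\mathcal H)/N=\tilde O(R/\sqrt l)$. For $h\in\mathcal H'$, the first term is at most $32\theta$. This proves part 1.

**Part 2.** Let $\xi$ be a vector of independent uniform signs, and put $h_\xi=\langle\xi,f\rangle$. We have $\mathbb E\|\xi^\top W^q\|^2=\|W^q\|_F^2$, and $\mathbb E\langle\xi,z\rangle^2=\|z\|^2$ for every $z$. Two applications of Markov's inequality, together with (3), show that $h_\xi\in\mathcal H'$ with probability at least $7/8$.

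Since $\mathbb E\langle\xi,z\rangle^4\le3\|z\|^4$, the Paley–Zygmund inequality gives $\Pr[|\langle\xi,z\rangle|\ge\|z\|/2]\ge3/16$. Thus, for each $j$ with $\|f(v_j)\|>2\alpha$,
$$\Pr\big[h_\xi\in\mathcal H'\text{ and }|h_\xi(v_j)|>\alpha\big]\ge\frac1{16}.$$
Summing over these $j$ proves part 2. ∎
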